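# A doubly logarithmic operation count for monotone affine variational inequalities with piecewise cubic semi-infinite constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a monotone affine variational inequality on a bounded domain given by infinitely many linear constraints. The coefficients are piecewise cubic in a scalar index, and some point satisfies all constraints strictly. We show that an $\varepsilon$-solution can be computed with a number of real arithmetic operations polynomial in the dimensions and in $\log\log R$. Here $R$ bounds $1/\varepsilon$, the data, the domain and the reciprocal of the interior margin. Uniqueness, nondegeneracy and strict complementarity are not assumed. The method also makes polynomially many combinatorial selections, which take polynomial space but which we cannot perform in polynomial time. As a consequence, exact feasibility of such constraint systems with integer data, and of second-order cone programs with integer data, lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.

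**Keywords** Variational inequality problem · Semi-infinite programming · Cutting plane method · Newton's method · Second-order cone feasibility

## 1 Introduction

Given a closed convex set $X\subset\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the variational inequality VI$(X,F)$ asks for a point $x^*\in X$ with

$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in X.\tag{1.1}$$

A general reference is [6]. Fang, Wu and Birbil [7] treat domains of the form

$$X=\{x\in\mathbb R^n\mid\langle u(t),x\rangle\le\lambda(t)\text{ for all }t\in T\},\tag{1.2}$$

with $T\subset\mathbb R$ compact, and write LSIVI$(X,F)$ for the resulting problem. They prove convergence of a discretization method and of an inexact cutting plane method built on [9]. They also take up two quantitative questions: how much work an $\varepsilon$-solution requires, and how close it is to an exact solution.

These questions are linked. Even with small integer data and an interior point, one correct digit of the solution can require $\varepsilon<2^{-2^{n-1}}$ (Example 1). At this accuracy the bounds of analytic center methods [9], which are polynomial in $1/\varepsilon$, are at least exponential in $n$. So are the bounds of interior point methods [12], which are proportional to $\log(1/\varepsilon)$. What is needed is a bound in terms of $\log\log(1/\varepsilon)$. Such bounds are known with exponential dependence on the dimension [16] and for special problems [5, 21]. Asymptotic superlinear convergence is known under strict complementarity [10]. For recent first-order methods in the semi-infinite setting, see [19].

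The same obstacle affects exact computation. For finite linear programs a strongly polynomial algorithm has recently been announced [22], although we do not use it. For second-order cone programs, which are projections of systems (1.2) with piecewise quadratic data, feasibility is not even known to be in NP, and all solutions may have exponentially many digits [13, 14]. Ramana [15] placed semidefinite feasibility in $\mathrm{NP}\cap\mathrm{coNP}$ over the reals, but his certificates consist of arbitrary real numbers. Tarasov and Vyalyi [18] showed that it is at least as hard as PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer.

In this paper $F$ is affine and monotone, and $u,\lambda$ are polynomials of degree at most three on each of $m$ intervals. This includes cubic spline data. We prove the following.

- If $X$ is bounded and satisfies the interior point assumption, an $\varepsilon$-solution can be computed with $\mathrm{poly}(n,m,\log\log R)$ real operations and combinatorial selections, with $R$ as in the abstract (Theorem 3).
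- If, in addition, the data are integers, an arithmetic circuit of size polynomial in $k$ and the input length computes a point of $X$ within $2^{-2^k}$ of an exact solution (Theorem 4).
- For integer data, without boundedness or an interior point, feasibility of these systems and of second-order cone programs lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$ (Theorem 5). Hence second-order cone feasibility is in NP if and only if PosSLP is (Corollary 1).

A selection picks a center of a finite set of floating-point vectors. It reads and writes only bit strings of polynomial length and never sees the real data. We can perform it in polynomial space, but we do not know how to do so in polynomial time. Theorem 3 therefore bounds real operations and not total running time. Theorems 4 and 5 do not depend on the cost of a selection.

The method separates two tasks. Cutting planes find only the exponents and leading digits of certain positive variables, and Newton's method finds all remaining digits. Our Newton estimates follow the theory of self-concordant monotone operators in [12, Chap. 7]. Measuring progress along a path by singular values is modeled on the analysis of linear programs in [1], which in turn builds on [20]. Centerpoints have been used as query points in, for example, [3]. The new step is Theorem 1: doubly logarithmic work yields either a solution or a deep cut, however degenerate the problem is.

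Section 2 contains definitions and quoted results. The path-following procedure is analyzed in Sect. 3 and the cutting plane method in Sect. 4. Section 5 treats integer data, Sect. 6 gives two examples, and Sect. 7 concludes.

## 2 Preliminaries

Unmarked norms are Euclidean or spectral. A *real operation* is an addition, subtraction, multiplication, division or comparison of real numbers.

Let $F(x)=Mx+q$, with $M+M^T$ positive semidefinite. We parametrize each of the $m$ intervals of $T$ affinely by $\tau\in[0,1]$ and write $p_k(x,\tau)$ for the slack $\lambda-\langle u,x\rangle$ on the $k$th interval. Thus $p_k$ is affine in $x$ and has degree at most three in $\tau$. The *data* are $M$, $q$ and the coefficients of the $p_k$. Theorems 3 and 4 use the standing assumption of [7].

**Assumption 1** The set $X$ is bounded, and there is a point $\hat x$ with $p_k(\hat x,\tau)>0$ for all $k$ and all $\tau\in[0,1]$.

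**Definition 1** The *gap* of $x\in X$ is $g(x)=\max_{x'\in X}F(x)^T(x-x')$. A point $x\in X$ with $g(x)\le\varepsilon$ is an *$\varepsilon$-solution*.

We use three classical results.

**Proposition 1** (Lukács; see [17, Theorem 1.21.1]) *A polynomial of degree at most three is nonnegative on $[0,1]$ if and only if it equals $\tau\varphi(\tau)+(1-\tau)\psi(\tau)$, where $\varphi,\psi$ have degree at most two and are nonnegative on $\mathbb R$.*

The polynomial $a-2b\tau+c\tau^2$ is nonnegative on $\mathbb R$ exactly when $(a,b,c)$ belongs to

$$Q=\{(a,b,c)\mid a\ge0,\ c\ge0,\ ac\ge b^2\}.$$

Comparing coefficients therefore expresses $X$ as the projection of a set

$$\{z\in C\mid Az=f\},\qquad C=\mathbb R^n\times Q^r,\tag{2.1}$$

with $r=2m$. Every second-order cone system can also be written in this form. Indeed, $\|x\|\le c$ holds if and only if there are numbers $a_i$ with $(a_i,x_i,c)\in Q$ and $\sum_ia_i=c$.

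**Proposition 2** (Centerpoint theorem [11, Theorem 1.4.2]) *For every nonempty finite set $S\subset\mathbb R^N$ there is a point $\bar w\in\operatorname{conv}S$ such that every closed halfspace containing $\bar w$ contains at least $|S|/(N+1)$ points of $S$.*

**Proposition 3** *Let a subset of $\mathbb R$ be defined by a first-order formula over the reals of length $\ell$, with integer coefficients, bounded degrees and a bounded number of quantifier blocks. Then each of its nonzero boundary points has absolute value between $2^{-2^{\mathrm{poly}(\ell)}}$ and $2^{2^{\mathrm{poly}(\ell)}}$.*

Indeed, quantifier elimination [4, Theorem 14.16] describes the set by integer polynomials of degree and bit size $2^{\mathrm{poly}(\ell)}$, and Cauchy's bounds apply to their roots.

The next definition is a variant of compatibility with the logarithmic barrier [12]. We write points of $\mathbb R^N_{++}\times\mathbb R^{d-N}$ as $(w,v)$, where $N\ge1$.

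**Definition 2** Let $H:\mathbb R^N_{++}\times\mathbb R^{d-N}\to\mathbb R^d$ be monotone and twice continuously differentiable. At a point $(w,v)$, put $|h|=(h^TH'h)^{1/2}$. Let $[h]$ be the largest absolute value among the first $N$ coordinates of $h$, each divided by the corresponding coordinate of $w$. For $\beta\ge1$, we call $H$ *$\beta$-regular* if at every point and for all vectors $h_1,h_2,h_3$,

$$\big|h_1^TH''[h_2,h_3]\big|\le\beta\big([h_1]\,|h_2|\,|h_3|+|h_1|\,[h_2]\,|h_3|+|h_1|\,|h_2|\,[h_3]\big).\tag{2.2}$$

**Lemma 1** *A sum of $\beta$-regular mappings is $\beta$-regular. The following mappings, extended by zero in the other coordinates, are $2$-regular:*

(i) *every monotone affine mapping;*

(ii) *$w_i\mapsto-\nu/w_i$, for $\nu>0$;*

(iii) *$(\partial_b\Psi,\partial_c\Psi,-\partial_y\Psi)$, where $\Psi=yb^2/c$, the variables $c,y$ are positive and $b$ is free.*

*Proof* The squares $|h|^2$ add over the summands, so the first claim follows from the Cauchy–Schwarz inequality. In (i), $H''=0$. In (ii), $|H''|=2H'/w_i$.

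For (iii), put $t=b/c$, $e(h)=h_b-th_c$ and $l(h)=h_y/y-h_c/c$. Then

$$\Psi(b+h_b,c+h_c,y+h_y)=(y+h_y)\Big(t^2(c+h_c)+2te(h)+\frac{e(h)^2}{c+h_c}\Big).$$

The mixed second derivatives involving $y$ contribute a skew-symmetric part to $H'$. Hence $|h|^2=2(y/c)e(h)^2\ge0$, and the mapping is monotone. The cubic Taylor term is $(y/c)e(h)^2l(h)$, so

$$\Psi'''[h_1,h_2,h_3]=\frac{2y}{c}\big(l(h_1)e(h_2)e(h_3)+e(h_1)l(h_2)e(h_3)+e(h_1)e(h_2)l(h_3)\big).$$

We obtain $h_1^TH''[h_2,h_3]$ by changing the sign of the $y$-coordinate of $h_1$, which affects neither $e(h_1)$ nor $[h_1]$. Since $|l(h)|\le2[h]$, inequality (2.2) holds with $\beta=2$. □

Differentiating twice shows that the singular mappings in the examples of [7], with components $x_j-x_j^{-1/2}$, $3x_j-x_j^{-2}$ and $x_j^{1/2}-x_j^{-2}$, are also $2$-regular.

## 3 Path-following approach on a ball

In this section $G$ is a twice continuously differentiable monotone mapping on the open unit ball of $\mathbb R^d$. With $|h|=(h^TG'h)^{1/2}$, we assume that

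$$\big|h_1^TG''[h_2,h_3]\big|\le\tfrac12\big(\|h_1\|\,|h_2|\,|h_3|+|h_1|\,\|h_2\|\,|h_3|+|h_1|\,|h_2|\,\|h_3\|\big).\tag{3.1}$$

We follow the zero of

$$P_\mu(\xi)=G(\xi)/\mu+\xi$$

as $\mu>0$ decreases. Define the local norm $\|h\|_{\xi,\mu}=(h^TP_\mu'(\xi)h)^{1/2}$, and let $\delta(\xi,\mu)$ be the dual local norm of $P_\mu(\xi)$. Since $\|h\|_{\xi,\mu}^2=\|h\|^2+|h|^2/\mu$, condition (3.1) gives

$$\big|h_1^TP_\mu''(\xi)[h_2,h_3]\big|\le2\|h_1\|_{\xi,\mu}\|h_2\|_{\xi,\mu}\|h_3\|_{\xi,\mu}.\tag{3.2}$$

We write $\sigma_i$ for the $i$th largest singular value. In the next two lemmas $\mu$ is fixed and omitted.

**Lemma 2** *Let $\|\xi\|\le3/4$ and $\varrho=\|h\|_\xi\le1/8$. Then*

(i) *$(1-\varrho)\|h'\|_\xi\le\|h'\|_{\xi+h}\le\|h'\|_\xi/(1-\varrho)$ for all $h'$;*

(ii) *$P(\xi+h)-P(\xi)-P'(\xi)h$ has dual local norm at most $2\varrho^2$ at $\xi+h$;*

(iii) *$\sigma_i(P'(\xi+h))\ge(1-\varrho)^2\sigma_i(P'(\xi))$ for all $i$.*

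*Proof* For $0\le s\le1$, put $\varrho(s)=\|h\|_{\xi+sh}$. By (3.2), $|\varrho'(s)|\le\varrho(s)^2$. Hence $\varrho(s)\le\varrho/(1-s\varrho)$ and $\int_0^1\varrho(s)\,ds\le-\ln(1-\varrho)$. Again by (3.2), the logarithmic derivative of $\|h'\|_{\xi+sh}$ has absolute value at most $\varrho(s)$. This proves (i), and the same bounds hold at intermediate points.

The inner product of $h'$ with the remainder in (ii) is at most

$$\int_0^12(1-s)\varrho(s)^2\|h'\|_{\xi+sh}\,ds\le\frac{\varrho^2}{(1-\varrho)^4}\|h'\|_{\xi+h}\le2\varrho^2\|h'\|_{\xi+h}.$$

For (iii), let $\sigma(s)=\sigma_i(P'(\xi+sh))\ge1$. This is an ordered eigenvalue of the continuously differentiable symmetric matrix with off-diagonal blocks $P'$ and $P'^T$. It is therefore Lipschitz, and its right derivative equals $e_1^TP''[h,e_2]$ for some unit vectors satisfying $P'e_2=\sigma e_1$ and $P'^Te_1=\sigma e_2$. Both vectors have squared local norm $\sigma e_1^Te_2\le\sigma$. Thus (3.2) gives $|\sigma'(s)|\le2\varrho(s)\sigma(s)$, and integration proves (iii). □

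**Lemma 3** *Let $\|\xi\|\le1/2$ and $\delta=\delta(\xi)\le1/8$. Newton's method for $P$, started at $\xi$, converges to a zero $\zeta$. The local norms of its steps sum to at most $4\delta/3$. Its $j$th iterate $\xi^j$ satisfies $2\delta(\xi^j)\le4^{-2^j}$ and $\|\xi^j-\zeta\|\le4^{-2^j}$.*

*Proof* The Newton step $h$ satisfies $\|h\|_\xi^2=-h^TP(\xi)$, so $\|h\|\le\|h\|_\xi\le\delta$. Lemma 2(ii) gives $\delta(\xi+h)\le2\delta^2\le\delta/4$. By induction the steps have total length at most $4\delta/3\le1/6$, so Lemma 2 remains applicable. The stated bounds follow from this recursion. □

Put $\gamma=2^{-12}$. For $\theta\ge2$ define the predictor step and its length by

$$h(\theta)=(\theta-1)P'_{\mu/\theta}(\xi)^{-1}\xi,\qquad\Delta(\theta)=\|h(\theta)\|_{\xi,\mu/\theta}.\tag{3.3}$$

From $\Delta(\theta)^2=(\theta-1)h(\theta)^T\xi$ we get $\Delta(\theta)\le(\theta-1)\|\xi\|$. In particular, $\Delta(128)\le1/32$ whenever $\|\xi\|<\gamma$.

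Let $\Theta=2^{2^L}$ be given, with $L\ge4$ an integer and $\|G(0)\|\le\Theta$.

**Algorithm 1**

*Step 0.* Set $\xi=0$ and $\mu=\Theta^2$.

*Step 1.* Replace $\xi$ by the result of $L+3$ Newton steps for $P_\mu$.

*Step 2.* If $\mu\le1/\Theta$, stop with *success*. Otherwise, if $\|\xi\|\ge\gamma$, stop with *exit*.

*Step 3.* If $\Delta(\Theta^3)\le1/32$, set $\theta=\Theta^3$. Otherwise, find by bisection on the integer $j\in[7,3\cdot2^L]$ a number $\theta=2^j$ with $\Delta(\theta)\le1/32<\Delta(2\theta)$.

*Step 4.* Set $\xi\leftarrow\xi+h(\theta)$ and $\mu\leftarrow\mu/\theta$, and go to Step 1.

The bisection keeps one endpoint with $\Delta\le1/32$ and one with $\Delta>1/32$, so it does not require $\Delta$ to be monotone.

**Theorem 1** *Under (3.1), Algorithm 1 executes Step 4 at most $d(L+3)+1$ times and solves $O(dL^2)$ linear systems. At termination $\|\xi\|\le1/4$, and there is a point $\zeta$ with*

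$$G(\zeta)=-\mu\zeta,\qquad\|\zeta-\xi\|\le\Theta^{-16}.\tag{3.4}$$

*Proof* Initially $\delta(\xi,\mu)\le1/\Theta$, so Lemma 3 applies. Whenever it applies, Step 1 ends with $2\delta(\xi,\mu)\le\Theta^{-16}$ and with (3.4).

Consider a pass through Steps 3, 4 and 1, starting from such a pair $(\xi,\mu)$ with $\|\xi\|<\gamma$. Write $h=h(\theta)$ and $\Delta=\Delta(\theta)$. By (3.3),

$$P_{\mu/\theta}(\xi)+P'_{\mu/\theta}(\xi)h=\theta P_\mu(\xi).$$

Dual local norms do not increase when $\mu$ decreases. Hence Lemma 2 gives

$$\delta(\xi+h,\mu/\theta)\le2\Delta^2+\Theta^{-13}.$$

Thus Lemma 3 applies again, and the subsequent Newton steps have total local length at most

$$\Delta/12+\gamma/4.\tag{3.5}$$

This proves (3.4) and the bound on $\|\xi\|$ by induction.

It remains to count the passes. Let $J=G'(\xi)/\mu$ and $s_i=\sigma_i(J)$, and let $s_i^+$ be the corresponding values after the pass. Monotonicity gives $\|(I+\theta J)h'\|\ge\theta\|Jh'\|$ for every $h'$, so $\sigma_i(I+\theta J)\ge\theta s_i$. Apply Lemma 2(iii) to the predictor and to each Newton step. Using $\Delta\le1/32$ and (3.5), we get $1+s_i^+\ge0.9\,\theta s_i$. Consequently,

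$$s_i^+\ge\theta s_i/2\quad\text{whenever }\theta s_i\ge9.\tag{3.6}$$

We claim that every pass except the last has an index $i$ with

$$9/\theta\le s_i\le\theta.\tag{3.7}$$

A pass with $\theta=\Theta^3$ is the last one, so we may suppose $\Delta(2\theta)>1/32$. We have

$$h(2\theta)=\frac{2\theta-1}{2\theta-2}\big(h+(I+2\theta J)^{-1}h\big).$$

In the local norm for $\mu/(2\theta)$, the two summands in parentheses have lengths at most $\sqrt2\,\Delta$ and $\|h\|\le\Delta$. Hence $\Delta(2\theta)\le4\Delta$, and so $\Delta>1/128$.

Suppose that no index satisfies (3.7). Split $h=h_1+h_2$ along the right singular vectors of $J$, with $h_1$ belonging to singular values below $9/\theta$ and $h_2$ to those above $\theta$. Then $\theta h_1^TJh_1\le9\|h\|^2$. Moreover,

$$\|Jh_2\|\le\|Jh\|\le\theta^{-1}\|(I+\theta J)h\|\le\gamma.$$

This gives $\|h_2\|\le\gamma/\theta$ and $\theta h_2^TJh_2\le\gamma^2$. The triangle inequality for the seminorm $(\theta h^TJh)^{1/2}$ now yields

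$$\Delta\le\|h\|+(\theta h^TJh)^{1/2}\le4\|h\|+\gamma.$$

By (3.5), the point reached at the end of the pass has norm at least

$$\frac{\Delta-\gamma}{4}-\gamma-\frac\Delta{12}-\frac\gamma4=\frac\Delta6-\frac{3\gamma}2>\gamma.$$

The algorithm therefore stops, and the claim follows.

Charge each pass except the last to an index satisfying (3.7). By (3.6), a charge to $i$ gives $s_i^+\ge\max\{4,s_i^2/2\}$. Once $s_i\ge4$, it never decreases, by (3.6) and $\theta\ge128$. After $j$ charges we thus have $s_i/2\ge2^{2^{j-1}}$. A further charge requires $s_i\le\Theta^3$, so each index is charged at most $L+3$ times. Each pass solves $O(L)$ linear systems. □

The count involves no lower bound on the singular values of $G'$. This is why degeneracy causes no difficulty.

## 4 Cutting plane approach for LSIVI$(X,F)$

We first solve a general equation $H=0$. Let $H$ be $\beta$-regular, let $R\ge4$ be a power of two, and let $\Lambda\ge1$ and $0<\varepsilon\le1$.

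**Assumption 2** The mapping $H$ has a zero $(w^*,v^*)$ with $w^*\in[1/R,R]^N$ and $\|v^*\|\le R$. Moreover, $\|H\|\le\Lambda$ and $\|H'\|\le\Lambda$ on

$$\mathcal D_R=[1/(2R),2R]^N\times\{v\mid\|v\|\le2^{14}R\}.$$

Let $\eta$ be the largest power of two not exceeding $\gamma^2/(64\beta N)$. Let $L$ be the least integer for which $\Theta=2^{2^L}\ge2^{16}\beta R\Lambda/(\eta\varepsilon)$. Define the set of floating-point numbers

$$\mathbb F=\{2^e(1+j\eta)\mid e,j\in\mathbb Z,\ 0\le j<1/\eta\}\cap[1/R,R].$$

It has $1+2\eta^{-1}\log_2R$ elements, each stored by its label $(e,j)$. Any $w\in[1/R,R]^N$ can be *rounded down* to a point $\tilde w\in\mathbb F^N$ with $\tilde w\le w\le(1+\eta)\tilde w$.

For $\hat w\in\mathbb F^N$, set

$$D=\operatorname{diag}\big(\hat w/(3\beta),\,2^{14}R\,I\big),\qquad Z(\xi)=(\hat w,0)+D\xi,\qquad G(\xi)=DH(Z(\xi)).\tag{4.1}$$

For $\|\xi\|<1$ we have $Z(\xi)\in\mathcal D_R$, and the $w$-part of $Z(\xi)$ is at least $2\hat w/3$. Hence $[Dh]\le\|h\|/(2\beta)$ at $Z(\xi)$, and (2.2) implies (3.1). Also $\|G(0)\|\le2^{14}R\Lambda\le\Theta$, so Algorithm 1 applies to $G$.

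A *cut at $\hat w$* is an inequality

$$\sum_{i=1}^N\alpha_i\Big(\frac{w_i}{\hat w_i}-1\Big)>N\eta,\qquad\alpha_i\in\eta\mathbb Z\cap[-1,1].\tag{4.2}$$

**Algorithm 2**

*Step 0.* Set $S=\mathbb F^N$. The set $S$ is stored implicitly, by the list of cuts made so far.

*Step 1 (selection).* Choose $\hat w\in\mathbb F^N$ such that every cut at $\hat w$ is violated by at least $|S|/(N+1)$ points of $S$.

*Step 2.* Run Algorithm 1 on the mapping (4.1). On success, stop and output $Z(\xi)$.

*Step 3.* For $i\le N$, let $\alpha_i$ be the least multiple of $\eta$ with $\alpha_i\ge\xi_i+2\eta$. Remove from $S$ the points violating (4.2), and go to Step 1.

**Theorem 2** *Let $H$ be $\beta$-regular and satisfy Assumption 2.*

(i) *For any $\hat w\in\mathbb F^N$, success in Step 2 gives a point $Z(\xi)\in\mathcal D_R$ with $\|H(Z(\xi))\|\le\varepsilon$.*

(ii) *Algorithm 2 is well defined and reaches success after $O\big(N^2(\log\log R+\log(\beta N))\big)$ cuts. Each execution of Step 2 uses $O(dL^2)$ linear systems and evaluations of $H$ and $H'$, where $L=O(\log\log(\beta NR\Lambda/\varepsilon))$.*

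*Proof* On success, (3.4) gives $\|H(Z(\zeta))\|\le\mu\|D^{-1}\|\le3\beta R/\Theta$. Replacing $\zeta$ by $\xi$ changes $H$ by at most $\Lambda\|D\|\Theta^{-16}\le1/\Theta$. This proves (i).

To see that a selection exists when $S\ne\emptyset$, round a centerpoint $\bar w$ of $S$ down to $\hat w$. The left side of any cut (4.2) is at most $N\eta$ at $\bar w$. The points violating the cut thus form a closed halfspace containing $\bar w$, or the whole space, and Proposition 2 applies.

Next, round $w^*$ down to $\tilde w$. We show that $\tilde w$ is never removed. Suppose that Algorithm 1 exits. Then $\|\xi-\zeta\|\le\eta$ and $3\gamma/4\le\|\zeta\|<1$. Define $\xi^*$ by $Z(\xi^*)=(w^*,v^*)$; it need not lie in the unit ball. Monotonicity of $H$ and (3.4) give

$$-\mu\zeta^T(\zeta-\xi^*)\ge0,\qquad\text{that is,}\qquad\zeta^T\xi^*\ge\|\zeta\|^2.$$

The last $d-N$ coordinates of $\xi^*$ have norm at most $\gamma/4$. The first $N$ are $3\beta(w_i^*/\hat w_i-1)$. Therefore

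$$\sum_{i=1}^N\zeta_i\Big(\frac{w_i^*}{\hat w_i}-1\Big)\ge\frac{\|\zeta\|(\|\zeta\|-\gamma/4)}{3\beta}\ge\frac{\gamma^2}{8\beta}\ge8N\eta.\tag{4.3}$$

The coefficients in Step 3 satisfy $|\alpha_i|\le1$ and $\zeta_i+\eta\le\alpha_i\le\zeta_i+4\eta$. Since $0\le w_i^*-\tilde w_i\le\eta\tilde w_i$, we have $\alpha_i\tilde w_i\ge\zeta_iw_i^*$. Together with (4.3), this gives

$$\sum_{i=1}^N\alpha_i\Big(\frac{\tilde w_i}{\hat w_i}-1\Big)\ge8N\eta-4N\eta>N\eta.$$

Thus $S$ stays nonempty. Each cut multiplies $|S|$ by at most $1-1/(N+1)$, so there are at most $N(N+1)\ln|\mathbb F|$ cuts. Theorem 1 gives the remaining bound. □

Converting labels to real numbers and computing the $\alpha_i$ take polynomially many real operations, by repeated squaring and bisection.

Step 1 uses no real operations. Testing a cut at a point of $\mathbb F^N$ means finding the sign of a sum of $N+1$ short integers, each multiplied by a power of two whose exponent is written in binary. This takes polynomial time: add the terms from the largest exponent down, and stop when the partial sum dominates the rest. Enumerating $\hat w$ and $\alpha$, and counting the points of $S$, therefore performs the selection in space polynomial in $N$, $\log\beta$ and $\log\log R$.

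We now turn to variational inequalities on the cone $C=\mathbb R^n\times Q^r$, with $r\ge1$. Below, $R^{O(1)}$ denotes a power of $R$ with an absolute constant exponent. We may always increase $R$ to a power of two by repeated squaring of $2$.

**Lemma 4** *Let $\Phi(z)=Bz+\Phi(0)$ and $R\ge\max\{4,n+3r\}$. Suppose that $\|B\|\le R$, $\|\Phi(0)\|\le R$ and $z^TBz\ge\|z\|^2/R$ for all $z$. Then Algorithm 2, applied to a suitable rational mapping $H$, finds $z\in C$ within $1/R$ of the solution $z^*$ of* VI$(C,\Phi)$. *It uses $\mathrm{poly}(n,r,\log\log R)$ real operations and selections. Success in Step 2 from any $\hat w\in\mathbb F^N$ gives the same accuracy.*

*Proof* Write $z=(x,(a_i,b_i,c_i)_{i\le r})$ and introduce multipliers $y_i>0$. With $\nu=R^{-5}$, define $H=(H_z,H_y)$ by

$$H_z=\Phi(z)+\nabla_z\sum_{i=1}^r\Big(y_i\Big(\frac{b_i^2}{c_i}-a_i\Big)-\nu\ln c_i\Big),\qquad H_{y_i}=a_i-\frac{b_i^2}{c_i}-\frac\nu{y_i}.$$

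The positive variables are $w=(c,y)$, and the free variables are $v=(x,a,b)$. The terms $-y_ia_i$ contribute a skew-symmetric linear mapping. Hence $H$ is $2$-regular by Lemma 1, and both $H$ and $H'$ are rational.

With $t_i=b_i/c_i$, every vector $z'$ satisfies

$$\Phi(z)^Tz'=H_z^Tz'+\sum_i\Big(y_i(a_i'-2t_ib_i'+t_i^2c_i')+\nu\frac{c_i'}{c_i}\Big).\tag{4.4}$$

It follows that

$$\Phi(z)^Tz'\ge H_z^Tz'\quad(z'\in C),\qquad\Phi(z)^Tz=H_z^Tz+H_y^Ty+2r\nu.\tag{4.5}$$

We verify Assumption 2. The sum of $\Phi$ and the subdifferential of the barrier $-\nu\sum_i\ln(a_ic_i-b_i^2)$ for $C$ is maximal monotone and strongly monotone. It therefore has a zero $z$ in the interior of $C$. Setting $y_i=\nu/(a_i-b_i^2/c_i)$ gives a zero of $H$.

At this zero, (4.5) gives $\|z\|^2/R\le1+R\|z\|$. Thus $\|z\|\le2R^2$ and $\|\Phi(z)\|\le3R^3$. By (4.4), the $a_i$-coordinate of $\Phi(z)$ equals $y_i$, and its $c_i$-coordinate is at least $\nu/c_i$. Also $y_i\ge\nu/a_i$. Hence

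$$\frac\nu{3R^3}\le c_i\le2R^2,\qquad\frac\nu{2R^2}\le y_i\le3R^3.$$

Assumption 2 therefore holds with $R^{10}$ in place of $R$ and with $\Lambda=R^{O(1)}$.

Theorem 2 now supplies a point $(z,y)\in\mathcal D_{R^{10}}$ with $\|H(z,y)\|\le R^{-K}$, for an absolute constant $K$ of our choice. For large $K$ we have $a_i-b_i^2/c_i\ge\nu/y_i-R^{-K}>0$, so $z\in C$. Since $\Phi(z^*)^Tz^*=0$, we have $\|z^*\|\le R^2$. Strong monotonicity and (4.5) give

$$\frac{\|z-z^*\|^2}R\le\Phi(z)^T(z-z^*)\le2r\nu+R^{O(1)-K}\le2R^{-4},$$

again for large $K$. Hence $\|z-z^*\|\le1/R$. □

**Theorem 3** *Let $F$ be monotone and affine, let the constraints consist of $m$ pieces of degree at most three, and let Assumption 1 hold. Suppose a number $R\ge4$ is given that bounds $n$, $m$, $1/\varepsilon$, the absolute values of the data, and $\|x\|$ on $X$. Suppose also that $p_k(\hat x,\tau)\ge1/R$ for all $k,\tau$. Then an $\varepsilon$-solution of* LSIVI$(X,F)$ *can be computed with*

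$$\mathrm{poly}(n,m,\log\log R)$$

*real operations and selections. The point $\hat x$ need not be known.*

*Proof* For $0<\kappa\le1/R$, let $X_\kappa$ be the set where all slacks are at least $\kappa$. It contains $\hat x$. By Proposition 1, it is the projection of

$$Y=\{z\in C\mid Az=f\},$$

where the entries of $Az-f$ are the coefficients of the polynomials $p_k-\kappa-\tau\varphi_k-(1-\tau)\psi_k$.

For points of $Y$, the quadratics $\varphi_k,\psi_k$ lie between $0$ and $4p_k$ on $[1/4,3/4]$. All points of $Y$ therefore have norm at most $R^{O(1)}$. For an arbitrary $z\in C$ we have

$$p_k(x,\tau)\ge\kappa-2\|Az-f\|\quad\text{for all }k,\tau.\tag{4.6}$$

For $0<\omega\le\kappa$, let $z^\circ$ solve VI$(C,\Phi)$ with

$$\Phi(z)=(F(x),0)+\omega^{-1}A^T(Az-f)+\omega z.$$

Put $e=\|Az^\circ-f\|$. For $z'\in Y$, the variational inequality and the bound $(z^\circ)^T(z^\circ-z')\ge-\|z'\|^2/4$ give

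$$F(x^\circ)^T(x^\circ-x')+e^2/\omega\le\omega R^{O(1)}.\tag{4.7}$$

By (4.6), the point $\hat x+(x^\circ-\hat x)/(1+2Re)$ belongs to $X$. Hence $\|x^\circ-\hat x\|\le2R(1+2Re)$. Take $x'=\hat x$ in (4.7) and use monotonicity of $F$. This gives $e^2/\omega\le R^{O(1)}(1+e)$, and so

$$e\le R^{O(1)}\sqrt\omega.\tag{4.8}$$

Suppose that $e\le\kappa/4$. Then $x^\circ\in X_{\kappa/2}$ by (4.6). For any $x\in X$, the point $x'=(1-\kappa R)x+\kappa R\hat x$ lies in $X_\kappa$ and is within $2\kappa R^2$ of $x$. Thus (4.7) gives $g(x^\circ)\le\kappa R^{O(1)}$.

None of the implied exponents depends on $\kappa$ or $\omega$. Choose $\kappa=R^{-K_1}$ so that the last bound is at most $1/(2R)$. Then choose $\omega=R^{-K_2}$ so that (4.8) gives $e\le\kappa/4$. Finally, apply Lemma 4 with $R^{K_3}$ in place of $R$, obtaining $x$ with $\|x-x^\circ\|\le R^{-K_3}$. Here $K_1,K_2,K_3$ are sufficiently large absolute constants. The slacks are $R^{O(1)}$-Lipschitz in $x$, and so is $g$ on $X$. Hence $x\in X$ and $g(x)\le1/R\le\varepsilon$. □

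## 5 Problems with integer data

A *straight-line program*, or arithmetic circuit, starts from $0$ and $1$ and applies a sequence of arithmetic operations. Its length is the number of operations. Divisions can be removed by carrying numerators and denominators separately. PosSLP asks whether a division-free straight-line program produces a positive integer. With an oracle for PosSLP, polynomially many real operations on integer inputs can be simulated in polynomial time [2].

Let $\ell$ denote the total bit length of the input. Numbers of the form $2^{\pm2^{\mathrm{poly}(\ell)}}$ have short straight-line programs, by repeated squaring. For the same reason they can be defined inside the formulas of Proposition 3, using additional variables.

**Theorem 4** *Let $F$ be monotone and affine, let the constraints be piecewise cubic, let the data be integers, and let Assumption 1 hold. For every integer $k\ge1$, a straight-line program of length $\mathrm{poly}(\ell,k)$ computes a point of $X$ within distance $2^{-2^k}$ of an exact solution of* LSIVI$(X,F)$.

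*Proof* The maximum of $\|x\|^2$ on $X$, and the largest margin in $(0,1]$ attained by some point, are boundary points of sets covered by Proposition 3. So the first is at most $2^{2^{\mathrm{poly}(\ell)}}$ and the second is at least $2^{-2^{\mathrm{poly}(\ell)}}$.

The solution set is nonempty and compact [6]. Let $X'$ consist of the points of $X$ at distance at least $2^{-2^k}$ from it. If $X'$ is nonempty, the continuous function $g$ has a positive minimum on $X'$. This minimum is the boundary point of

$$\{s\mid g(x)\le s\text{ for some }x\in X'\}.$$

That set has a defining formula of length $\mathrm{poly}(\ell,k)$, with bounded degrees and a bounded number of quantifier blocks. By Proposition 3, the minimum exceeds $\varepsilon=2^{-2^{\mathrm{poly}(\ell,k)}}$ for a suitable polynomial. Thus no $\varepsilon$-solution lies in $X'$.

Apply Theorem 3 with this $\varepsilon$ and with $\log\log R=\mathrm{poly}(\ell,k)$. The arithmetic operations that it executes, preceded by those that build the data and $R$, form the required program. □

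The next result needs neither boundedness nor an interior point for its first part. In particular, it covers infeasible systems that have approximate solutions with arbitrarily small residual.

**Theorem 5** *Consider systems $Az=f$, $z\in C=\mathbb R^n\times Q^r$, with integer $A$ and $f$.*

(i) *Deciding feasibility is in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$. The same holds for second-order cone systems and for piecewise cubic systems (1.2), both with integer data.*

(ii) *If the system has a solution in the interior of $C$, then one such solution is computed exactly by a straight-line program of length $\mathrm{poly}(\ell)$.*

*Proof* (i) By Proposition 3 there is an explicit number $U=2^{2^{\mathrm{poly}(\ell)}}$ such that every feasible system of length $\ell$ has a solution of norm at most $U$.

If the system is infeasible, the minimum of $\|Az-f\|^2$ over the compact set $\{z\in C\mid\|z\|\le2U\}$ is positive. A second application of Proposition 3 gives an explicit $\omega=2^{-2^{\mathrm{poly}(\ell)}}$ such that this minimum is at least $4\omega U^2$. Put

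$$V(z)=\|Az-f\|^2+\omega\|z\|^2.$$

Then $\min_CV\le\omega U^2$ in the feasible case, and $\min_CV\ge4\omega U^2$ in the infeasible case.

The minimizer solves VI$(C,\nabla V)$ and has norm at most $\|f\|/\sqrt\omega$. Choose $R=2^{2^{\mathrm{poly}(\ell)}}$ so large that Lemma 4 applies to $\Phi=\nabla V$, and that every point within $1/R$ of the minimizer satisfies $V(z)\le\min_CV+\omega U^2$.

The certificate is the label of a point $\hat w\in\mathbb F^N$, which has polynomial length. The verifier runs Algorithm 1 from $\hat w$, using the PosSLP oracle for comparisons. On exit it rejects the certificate. On success it obtains $z\in C$ and reports feasibility exactly when $V(z)\le2\omega U^2$.

By Lemma 4, every report is correct. By Theorem 2(ii), at least one certificate leads to success. This proves membership in both classes. The other two kinds of systems reduce to (2.1), as shown in Sect. 2.

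(ii) Let $z_0=(0,(1,0,1),\dots,(1,0,1))$. The system $A(z+\kappa z_0)=f$, $z\in C$, is feasible for all sufficiently small $\kappa>0$. By Proposition 3, it is feasible for an explicit $\kappa=2^{-2^{\mathrm{poly}(\ell)}}$, with a solution of norm at most $U'=2^{2^{\mathrm{poly}(\ell)}}$.

For any $\omega=2^{-2^{\mathrm{poly}(\ell)}}$, the construction in (i) gives a program of polynomial length computing $z\in C$ with

$$\|A(z+\kappa z_0)-f\|^2\le2\omega U'^2.$$

Project $z+\kappa z_0$ orthogonally onto $\{z'\mid Az'=f\}$. The pseudoinverse of $A$ is rational and has polynomial bit length. The projection therefore takes polynomially many operations and moves the point by at most $2^{\mathrm{poly}(\ell)}\sqrt\omega\,U'$. Choose $\omega$ so that this is less than $\kappa/4$. The ball of radius $\kappa/4$ about $\kappa z_0$ lies in the interior of $C$, and hence so does the projected point. □

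**Corollary 1** *Second-order cone feasibility with integer data is in* NP *if and only if* PosSLP *is in* NP. *In that case it is also in* coNP.

*Proof* An integer $a$ is nonpositive exactly when $1-a$ is positive. Thus $\mathrm{PosSLP}\in\mathrm{NP}$ implies $\mathrm{PosSLP}\in\mathrm{NP}\cap\mathrm{coNP}$, and hence $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$. Theorem 5 gives one direction and the last statement.

For the converse, we recall the reduction of [18] in a form that uses only second-order cones. The identities

$$ab=\tfrac12\big((a+b)^2-a^2-b^2\big),\qquad(a-b)^2=2a^2+2b^2-(a+b)^2$$

express the output of a division-free program as a difference $\pi_1-\pi_2$. Each $\pi_j$ is built from $0$ and $1$ by polynomially many additions, halvings and squarings.

Replace each assignment by the inequality saying that the result is at least the assigned expression. Then $\pi_j$ is the minimum of a strictly feasible second-order cone program, and also the attained maximum of its dual. Hence $\pi_1\le\pi_2$ exactly when some primal feasible point for $\pi_1$ has objective value at most that of some dual feasible point for $\pi_2$. This is a second-order cone system of polynomial size. Applied to $1-a$, it is feasible exactly when $a>0$. □

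## 6 Examples

The first example, a standard chain of squares, shows why doubly exponential accuracy is needed.

**Example 1** For $n\ge2$, let $F\equiv(0,\dots,0,1)^T$ and

$$X=\{x\in[-1,1]^n\mid2tx_j-x_{j+1}\le t^2\text{ for all }t\in[-1,1],\ j=1,\dots,n-1\}.$$

Placing the families of constraints on disjoint intervals puts $X$ in the form (1.2). The semi-infinite constraints say that $x_{j+1}\ge x_j^2$, and $\hat x=(1/2,\dots,1/2)$ has margin $1/4$. We have $g(x)=x_n$, so the only solution is $0$.

The feasible point with $x_j=2^{-2^{j-1}}$ has gap $2^{-2^{n-1}}$, although its first coordinate is wrong by $1/2$. At a tolerance small enough to exclude this point, $\log(1/\varepsilon)$ is exponential in $n$. The count in Theorem 3 remains polynomial in $n$.

The second example shows that some dependence on $\log\log(1/\varepsilon)$ is unavoidable.

**Example 2** Let $n=1$, $F\equiv-1$ and

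$$X=\{x\mid2tx\le2+t^2\text{ for all }t\in[-2,2]\}=[-\sqrt2,\sqrt2].$$

By induction, a straight-line program of length $K$ produces a fraction $x=a/b$ with $|a|,|b|\le2^{2^K-1}$. If $x\in X$, then

$$g(x)=\frac{2-x^2}{\sqrt2+x}\ge\frac1{3b^2}\ge2^{-2^{K+1}}.$$

Any straight-line program for an $\varepsilon$-solution therefore has length at least $\log_2\log_2(1/\varepsilon)-1$.

## 7 Conclusion

For monotone affine variational inequalities on bounded domains with piecewise cubic constraints and an interior point, the number of real operations needed is polynomial in the dimensions and in the double logarithm of the accuracy and the conditioning. For integer data, a bit string of polynomial length is enough to guide Newton's method to exponentially many digits of a solution. The same kind of string certifies feasibility or infeasibility of a second-order cone system, given an oracle for PosSLP.

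Two questions remain open. First, a polynomial-time selection rule that removes an inverse polynomial fraction of $S$ per cut would make second-order cone feasibility polynomial-time equivalent to PosSLP. Second, our reduction stops at degree three, because the cone of nonnegative quartics has no second-order cone representation [8]. In particular, Theorem 3 does not cover the higher-degree constraints in the numerical examples of [7].

## References

1. Allamigeon, X., Dadush, D., Loho, G., Natura, B., Végh, L.A.: Interior point methods are not worse than simplex. arXiv:2206.08810
2. Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., Miltersen, P.B.: On the complexity of numerical analysis. SIAM J. Comput. **38**, 1987–2006 (2009)
3. Basu, A., Oertel, T.: Centerpoints: a link between optimization and convex geometry. SIAM J. Optim. **27**, 866–889 (2017)
4. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
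5. Etessami, K., Stewart, A., Yannakakis, M.: A polynomial time algorithm for computing extinction probabilities of multitype branching processes. SIAM J. Comput. **46**, 1515–1553 (2017)
6. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
7. Fang, S.-C., Wu, S., Birbil, Ş.İ.: Solving variational inequalities defined on a domain with infinitely many linear constraints. Comput. Optim. Appl. **37**, 67–81 (2007)
8. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. **175**, 109–118 (2019)
9. Goffin, J.-L., Marcotte, P., Zhu, D.: An analytic center cutting plane method for pseudomonotone variational inequalities. Oper. Res. Lett. **20**, 1–6 (1997)
10. Luo, Z.-Q., Sturm, J.F., Zhang, S.: Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. SIAM J. Optim. **8**, 59–81 (1998)
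11. Matoušek, J.: Lectures on Discrete Geometry. Springer, New York (2002)
12. Nesterov, Yu., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
13. Pataki, G., Touzov, A.: How do exponential size solutions arise in semidefinite programming? SIAM J. Optim. **34**, 977–1005 (2024)
14. Porkolab, L., Khachiyan, L.: On the complexity of semidefinite programs. J. Glob. Optim. **10**, 351–365 (1997)
15. Ramana, M.V.: An exact duality theory for semidefinite programming and its complexity implications. Math. Program. **77**, 129–162 (1997)
16. Renegar, J.: On the computational complexity of approximating solutions for real algebraic formulae. SIAM J. Comput. **21**, 1008–1025 (1992)
17. Szegő, G.: Orthogonal Polynomials, 4th edn. American Mathematical Society, Providence (1975)
18. Tarasov, S.P., Vyalyi, M.N.: Semidefinite programming and arithmetic circuit evaluation. Discrete Appl. Math. **156**, 2070–2078 (2008)
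19. Thilakasiri, D., Boob, D.: First-order methods for variational inequality problems with semi-infinite constraints. arXiv:2610.33329 (2026)
20. Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. **74**, 79–120 (1996)
21. Ye, Y.: Combining binary search and Newton's method to compute real roots for a class of real functions. J. Complex. **10**, 271–280 (1994)
22. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. Preprint, arXiv:2612.15390 (2026)
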